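# The Accuracy of Decentralized Auto-Scaling with Gossip: A Sharp Exponent on Tree-Like Overlays of Large Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized probabilistic auto-scaling, each of $n$ nodes tosses a coin to decide whether to add a node, and the resulting load misses its target by order $n^{-1/2}$. We ask how much of this error any algorithm can remove if the nodes first talk to their neighbors for $r$ rounds. We consider one synchronous scaling cycle, nodes with random identifiers and bounded decisions, and a locally tree-like $d$-regular overlay with $n$ at least a large power of $d^r$. We prove that the best worst-case accuracy at a fixed confidence level is $n^{-1/2}d^{-(1/4+o(1))r}$, where $o(1)\to0$ as $d\to\infty$, uniformly in $r$. For each fixed $d\ge3$, it lies between constant multiples of $n^{-1/2}(d-1)^{-r/2}$ and $n^{-1/2}(d-1)^{-r/4}$. The upper bound comes from a simple correction of the coin tosses. The lower bounds allow unlimited messages, shared randomness and exact knowledge of the load.

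## 1. Introduction

A cloud service that resizes itself without a central manager has to turn one global quantity, the missing capacity, into many local integer decisions. The DEPAS algorithm [1] does this with independent coins. Caprarescu, Kaslik and Petcu [2] analyzed one cycle of it. They showed that the new average load is within $\delta$ of the target with a prescribed probability once $\delta$, or the number $n$ of nodes, exceeds a threshold. For independent coins the smallest admissible $\delta$ has order $n^{-1/2}$.

The goal in [2] is the highest accuracy compatible with a given confidence. Independent coins, however, are only one way to decide. The nodes already gossip over an unstructured overlay, and they could use it to coordinate. This paper studies the limit of what such coordination can achieve, over all algorithms.

We keep the single synchronous cycle of [2]. The overlay is $d$-regular and locally tree-like, as a large random regular graph is. Identifiers are random, decisions are bounded, and $n$ is at least a large power of $d^r$. Under these assumptions we prove that:

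1. $r$ rounds of gossip reduce $\delta$ by a factor of order $(d-1)^{r/4}$, with each node adding at most one node;
2. for the worst-case load, no $r$-round algorithm reduces it by more than order $d^{r/4}(2\ln d)^{Cr}$, where $C$ is an absolute constant.

For large degree, a node that hears from about $R=d^r$ others thus gains a factor of $R^{1/4}$. A fixed partition into groups of $R$ nodes, each with a manager, would gain $R^{1/2}$. The loss does not come from estimating the load, because the lower bound holds even when every node knows the load exactly.

The lower bound is the main contribution. The requirement on the total is global, so no node can be blamed for violating it. We first turn a small variance of the total into an approximate local conservation law modulo 1. We then remove the rounds of communication one layer at a time. Small violations of the law grow by about $\sqrt d$ per round. Large violations can grow by $d$ in a round, but a token argument shows that they cannot exploit this rate throughout the process.

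Section 2 gives the model, the algorithm and the main theorem. Section 3 contains the proofs, and Section 4 derives tuning rules. Section 5 discusses related work, and Section 6 concludes.

## 2. Decentralized auto-scaling with gossip

The overlay is a simple $d$-regular graph $G$ on $n$ nodes of equal capacity, with $d\ge3$. Each node $v$ chooses an integer $X_v$, its contribution to the change in system size. The new average load is $nL/(n+S)$, in the notation of Table 1, so the ideal value of $S$ is $np$. As in [2], we present scaling out, with $0<p<1$.

| Symbol | Meaning |
|---|---|
| $L_0$ | desired load |
| $L_v$, $L$ | load of node $v$, average load |
| $p_v$, $p$ | $(L_v-L_0)/L_0$, $(L-L_0)/L_0$ |
| $S$ | $\sum_vX_v$ |
| $\delta$, $P_0$ | allowed load variation, required correctness probability |
| $r$, $R$ | number of rounds, $d(d-1)^{r-1}$ |

*Table 1: Notation.*

**Definition 1.** The nodes hold independent uniform labels $U_v\in[0,1]$, which serve as identifiers and private randomness. In an *$r$-round algorithm*, $X_v$ is a Borel function of the ball of radius $r$ rooted at $v$, with its labels and loads, up to isomorphism. All nodes use the same function. It may depend on $n,d,r,L_0,L$ and on a shared random string. The algorithm is *$K$-bounded* if $|X_v|\le K$. Its *correctness probability* is the probability that the new load lies in $(L_0-\delta,L_0+\delta)$.

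**Definition 2.** The overlay is *$r$-tree-like* if, for all but at most $n^{1/4}$ nodes, the ball of radius $3r$ induces a tree.

This holds if the girth exceeds $6r+1$. For fixed $d$ and $r$, it also holds with probability tending to 1 for a uniformly random $d$-regular graph [3].

Put $\varepsilon=\delta/L_0<1$. A cycle is correct exactly when
$$-\frac{\varepsilon(1+p)}{1+\varepsilon}<\frac Sn-p<\frac{\varepsilon(1+p)}{1-\varepsilon}.$$
Hence
$$|S-np|<\varepsilon n/2\ \Longrightarrow\ \text{correct},\qquad \text{correct and }\varepsilon\le\tfrac12\ \Longrightarrow\ |S-np|<4\varepsilon n.\tag{1}$$

Our algorithm uses parameters $q>0$ and $\Lambda\ge1$ such that
$$q\le\min\{p_v,1-p_v\}\le\Lambda q\quad\text{for all }v.\tag{2}$$
For equal loads we take $q=\min\{p,1-p\}$ and $\Lambda=1$. Write $\operatorname{clip}$ for the projection onto $[-q,q]$.

**Algorithm 1 (corrected coins, at node $v$).**

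1. Draw $Y_v\sim\mathrm{Bernoulli}(p_v)$ and put $\eta_v=Y_v-p_v$.
2. If $R<4\Lambda/q$, return $Y_v$.
3. Compute $a_v=R^{-1}\sum_{u:\,\mathrm{dist}(u,v)=r}\eta_u$.
4. Put $z_v=\operatorname{clip}(a_v+b_v)$, where the constant $b_v\in[-q/2,q/2]$ is chosen so that $\mathbb Ez_v=0$.
5. Put $h_v=z_v^+/p_v+z_v^-/(1-p_v)$.
6. If $\eta_vz_v>0$, return $1-Y_v$ with probability $h_v$. In all other cases return $Y_v$.

The offset $b_v$ depends only on the loads at distance $r$, and the algorithm never uses the average load. With equal loads and girth above $2r$, the offset can be computed in advance, and step 3 needs one number per link per round. Each node first sends $\eta_v$. Afterwards it sends each neighbor the sum of what it has just received from the other neighbors.

**Theorem 1.** *Fix $P_0\in(0,1)$ and $K\ge1$. There are an absolute constant $C$ and constants $c,n_0>0$, depending only on $P_0$ and $K$, with the following property. Let $d\ge3$, $r\ge1$, $n\ge n_0d^{Cr}$, and let $G$ be $r$-tree-like. Let $\delta^\star$ be the infimum of the $\delta$ such that, for each $p\in(0,1)$, some $K$-bounded $r$-round algorithm has correctness probability at least $P_0$ when all loads equal $(1+p)L_0$. Then*
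$$c\,\max\left\{\frac{d^{-r/4}}{(2\ln d)^{Cr}},\ \frac{(d-1)^{-r/2}}{d}\right\}\ \le\ \frac{\sqrt n\,\delta^\star}{L_0}\ \le\ \frac{18\,(d-1)^{-r/4}}{\sqrt{1-P_0}}.$$
*In particular, $\delta^\star=L_0\,n^{-1/2}d^{-(1/4+o(1))r}$ as $d\to\infty$, uniformly in $r$.*

## 3. Theoretical analysis

Throughout, $C$ denotes absolute constants that may change from line to line, and $\|\cdot\|_s$ is the $L^s$ norm.

### 3.1. The upper bound

**Theorem 2.** *Assume (2), and let $n'$ be the number of nodes having fewer than $R$ nodes at distance $r$. Algorithm 1 satisfies $X_v\in\{0,1\}$, $\mathbb EX_v=p_v$ and*
$$\operatorname{Var}S\le74\Lambda^2n/\sqrt R+n'.$$

*Proof.* We have $\operatorname{Var}\eta_v\le\min\{\Lambda q,1/4\}$. If $R<4\Lambda/q$, then $\operatorname{Var}S\le n\Lambda q\le4\Lambda^2n/R$. So assume $R\ge4\Lambda/q$.

Since $\operatorname{Var}a_v\le\Lambda q/R$ and $(a-q/2)^+\le a^2/(2q)$,
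$$\mathbb E\operatorname{clip}(a_v+q/2)\ge q/2-\Lambda/(2R)\ge0.$$
Likewise $\mathbb E\operatorname{clip}(a_v-q/2)\le0$, so $b_v$ exists by continuity. Clearly $h_v\in[0,1]$. As clipping is 1-Lipschitz, $\mathbb Ez_v^2\le\operatorname{Var}a_v$.

The variables $z_v$ and $h_v$ do not depend on $Y_v$, and
$$g_v:=\mathbb E[X_v-Y_v\mid Y]=-z_v^+\frac{Y_v}{p_v}+z_v^-\frac{1-Y_v}{1-p_v}=-z_v-\eta_vh_v.$$
Thus $\mathbb EX_v=p_v$. Also $S-np=T_1-T_2+T_3+T_4$, with the centered terms
$$T_1=\sum_v(X_v-Y_v-g_v),\quad T_2=\sum_v\eta_vh_v,\quad T_3=\sum_v(a_v-z_v),\quad T_4=\sum_v(\eta_v-a_v).$$

The flips are independent given $Y$, so
$$\mathbb ET_1^2\le\sum_v\mathbb E|g_v|=\sum_v\mathbb E|z_v|\le n/(2\sqrt R).$$

Let $\partial_u$ denote the difference between the values at $Y_u=1$ and $Y_u=0$. For $u\ne v$, conditioning on all other coins gives
$$\mathbb E[\eta_uh_u\eta_vh_v]=\operatorname{Var}\eta_u\,\operatorname{Var}\eta_v\;\mathbb E[\partial_uh_v\,\partial_vh_u].$$
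Here $|\partial_uh_v|\le1/(qR)$, and $\partial_uh_v=0$ unless $\mathrm{dist}(u,v)=r$. Each diagonal term is at most $\Lambda^2/R$. Hence $\mathbb ET_2^2\le2\Lambda^2n/R$.

If $|a_v|\le q/4$, changing one coin causes no clipping, because $1/R\le q/4$. Therefore
$$|\partial_uT_3|\le R^{-1}\sum_{v:\,\mathrm{dist}(u,v)=r}\mathbf 1\{|a_v|>q/4\}.$$
Chebyshev's inequality gives $\mathbb E(\partial_uT_3)^2\le16\Lambda/(qR)$. The Efron–Stein inequality [4] then gives
$$\mathbb ET_3^2\le\sum_u\operatorname{Var}\eta_u\,\mathbb E(\partial_uT_3)^2\le16\Lambda^2n/R.$$

Finally, $T_4$ is a combination of $n'$ of the $\eta_u$ with coefficients in $[0,1]$, so $\mathbb ET_4^2\le n'/4$. The result follows from $\operatorname{Var}S\le4\sum_i\mathbb ET_i^2$. ∎

### 3.2. From variance to a conservation law

Run a bounded $r$-round algorithm on the infinite $d$-regular tree, with equal loads and a fixed shared string. Let $\langle t\rangle$ be the distance from $t$ to the nearest integer. Put
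$$\bar p=\mathbb EX_v,\qquad\sigma^2=\sum_u\operatorname{Cov}(X_v,X_u),\qquad\kappa=\min\{\langle\bar p\rangle,\langle\bar p+d/2\rangle\}.$$

**Theorem 3.** *For all $d\ge3$ and $r\ge1$, whatever the bound on $|X_v|$:*

*a.* $\sigma^2\ge\kappa^2\big/\big(64d^2(d-1)^{r-1}\big)$;

*b.* $\sigma^2\ge\kappa^2(2\ln d)^{-Cr}d^{-r/2}$.

**Remark 1.** The term $d/2$ in $\kappa$ is necessary. For odd $d$, orient each edge toward its larger label and let $X_v=\mathrm{outdeg}(v)-(d-1)/2$. Then $S=n/2$ almost surely on every $d$-regular graph.

Insert a midpoint into each edge, and call nodes and midpoints *sites*. Until the end of Section 3.5, distances and neighbors refer to this subdivided tree. Put $J=2r$. A *level-$j$ site* is a node if $j$ is even and a midpoint if $j$ is odd. Its degree is $D_j\in\{d,2\}$, and we put $w_j=d/D_j$.

Let $\mathcal F_j(x)$ be generated by the labels of the nodes within distance $j$ of $x$, with $\mathcal F_{-1}(x)$ trivial. The following observation is used repeatedly.

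> **(Layers)** Let $x$ be a level-$j$ site, $j\ge1$. The labels of $\mathcal F_j(x)$ consist of those of $\mathcal F_{j-2}(x)$ and $D_j$ disjoint groups, one for each neighbor $y$. The group of $y$ together with $\mathcal F_{j-2}(x)$ generates $\mathcal F_{j-1}(y)$.

A family of functions of the labels is *symmetric* if it commutes with the automorphisms of the tree. Conditional expectations are defined by integrating out labels, so they preserve symmetry.

**Lemma 1.** *There are bounded symmetric real families $N_j(x)$, for $0\le j\le J$, and $f(y,v)$, for a midpoint $y$ adjacent to a node $v$, with the following properties.*

*(i) $N_j(x)$ vanishes unless $x$ is a level-$j$ site. It is $\mathcal F_j(x)$-measurable, and $\mathbb E[N_j(x)\mid\mathcal F_{j-1}(y)]=0$ for every $y$. Distinct members of the family are orthogonal, and*
$$\sigma^2=\sum_jw_j\,\mathbb EN_j^2,$$
*where $N_j$ is evaluated at any level-$j$ site.*

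*(ii) $f(y,v)$ is $\mathcal F_{J-1}(y)$-measurable. With $Q_j(x)=\bar p\,\mathbf 1\{x\text{ is a node}\}+\sum_{i\le j}N_i(x)$,*
$$X_v=Q_J(v)+\sum_{y\sim v}f(y,v),\qquad\sum_{v\sim y}f(y,v)=Q_{J-1}(y).\tag{3}$$

*Proof.* Take the Hoeffding decomposition [4], $X_v=\bar p+\sum_{I\neq\emptyset}X_{v,I}$. The term $X_{v,I}$ depends only on the labels in the finite set $I$, and it vanishes when any one of them is integrated out. Terms with different $I$ are orthogonal.

Each $I$ has a unique smallest enclosing ball. Its center $c(I)$ is the middle of a longest path between points of $I$. If its radius is $\rho(I)$, then $c(I)$ is a level-$\rho(I)$ site, and for every site $x$,
$$\max_{u\in I}\mathrm{dist}(x,u)=\mathrm{dist}(x,c(I))+\rho(I).\tag{4}$$
Let $X_I=\sum_vX_{v,I}$. Let $N_j(x)$ be the sum of the $X_I$ with $c(I)=x$ and $\rho(I)=j$. No such $I$ fits in a ball of radius $j-1$, which gives the statement about conditional expectations.

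Put $k(v,x)=\sum_{c(I)=x}\mathbb E[X_{v,I}X_I]$. Then $\sum_xk(v,x)=\sigma^2$ and $\sum_vk(v,x)=\sum_j\mathbb EN_j(x)^2$. By symmetry, $k(v,x)$ depends only on the distance. At each odd distance, a node has $d/2$ times as many midpoints as a midpoint has nodes. This proves (i).

For (ii), send the amount $X_{v,I}$ from $c(I)$ to $v$ along the path between them, for all $v$ and $I$. Let $f(y,v)$ be the net amount passing from $y$ to $v$. Conservation at each site is (3). If a nonzero $X_{u,I}$ passes through a midpoint $y$, then $y$ is closer to $c(I)$ than $u$ is. By (4), $I$ then lies within distance $J-1$ of $y$. ∎

Since $X_v$ is an integer, it disappears from (3) modulo 1. This already gives the first bound.

*Proof of Theorem 3a.* Fix a midpoint $y$ with endpoints $v,v'$. Sum (3) over the nodes on the side of $v$ within distance $J-1$ of $y$. This gives
$$f(y,v)+\chi\equiv\Xi\pmod 1.$$
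Here $\chi$ is the sum of all $N_j(x)$ over the sites $x\ne y$ of that region. The variable $\Xi$ consists of a constant and of flows from midpoints at distance $J$ from $y$. It therefore depends only on labels on the side of $v$. Define $\chi',\Xi'$ in the same way for $v'$. Then $\Xi$ and $\Xi'$ are independent and identically distributed, and
$$\Xi+\Xi'\equiv\chi+\chi'+Q_{J-1}(y).$$

The right side involves at most $4(d-1)^{r-1}$ nodes and fewer midpoints. By Lemma 1(i), its $L^2$ norm and that of $\chi$ are at most $t=2(d-1)^{(r-1)/2}\sigma$. Fixing a suitable value of $\Xi'$ gives a constant $c$ with $\|\langle\Xi-c\rangle\|_2\le t$. Hence $\langle2c\rangle\le3t$ and $\|\langle f(y,v)-c\rangle\|_2\le2t$.

By symmetry, the last bound holds for every adjacent pair. So (3) gives $\langle\bar p+dc\rangle\le\sigma+2dt$. As $c$ is within $3t/2$ of $0$ or $1/2$ modulo 1,
$$\kappa\le\sigma+\tfrac72dt\le8d(d-1)^{(r-1)/2}\sigma.\qquad∎$$

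### 3.3. Removing one layer

For part b, set
$$m=3+\ln d,\qquad s=\frac m{m-1}\in\left(1,\tfrac43\right),\qquad\theta=c_0m^{-4},$$
where $c_0$ is a small absolute constant. Note that $d^{1/m}\le d^{s-1}\le3$. We write $H$ for a sufficiently large absolute power of $m$.

We use Rosenthal's inequalities with the constants of [5]. For independent $V_i$,
$$\Big\|\sum V_i\Big\|_m\le Cm\left(\Big\|\sum V_i\Big\|_k+\Big(\sum\mathbb E|V_i|^m\Big)^{1/m}\right),\tag{5}$$
with $k=2$ if the $V_i$ are centered and $k=1$ if they are nonnegative.

The next lemma says that independent terms whose sum is nearly constant modulo 1 are themselves nearly constant. It is essential that the exceptional event $B$ and the noise $N$ enter the bound only through a product.

**Lemma 2.** *Consider a product probability space with coordinates $\omega_1,\dots,\omega_D$. Let $a\in\mathbb R/\mathbb Z$, and let $\xi_i=\xi_i(\omega_i)$ take values in $\mathbb R/\mathbb Z$. Let $N$ be bounded and real, with $\mathbb E[N\mid\omega_i]=0$ for all $i$. Put $e=a+\sum\xi_i+N$. Let $B$ be an event with $\mathbb P(B)\le\theta^3$, outside which $|N|\le\theta$ and $\langle e\rangle\le\theta$. Put $G_i=\{\mathbb P(B\mid\omega_i)\le\theta\}$.*

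*Then there are constants $c_i\in\mathbb R/\mathbb Z$ with $a+\sum c_i=0$ and*
$$\sum_i\mathbb E[\langle\xi_i-c_i\rangle^s;G_i]\le m^C\sqrt D\left(\mathbb E[\langle e\rangle^s;B^c]+(\mathbb EN^2)^{s/2}\,\mathbb P(B)^{1-s/2}\right).$$
*They are given by a measurable rule that does not depend on the order of the coordinates.*

*Proof.* **Step 1: passing to real numbers.** The variables $\mathbb P(B\mid\omega_i)-\mathbb P(B)$ are mutually orthogonal projections of $\mathbf 1_B$. Their second moments therefore sum to at most $\mathbb P(B)$. The $i$-th one exceeds $\theta/2$ on $G_i^c$. With $B'=B\cup\bigcup_iG_i^c$, we get
$$\sum_i\mathbb P(G_i^c)\le4\theta^{-2}\mathbb P(B),\qquad\mathbb P(B')\le5\theta^{-2}\mathbb P(B)\le5\theta.\tag{6}$$

For any two values of $\omega_i$ in $G_i$, some choice of the other coordinates puts both outcomes outside $B$. Hence $\xi_i(G_i)$ has diameter at most $4\theta$, and so lies in an arc of that length. Let $c_i'$ be the conditional mean of $\xi_i$ given $G_i$, computed in this arc. Let $t_i$ be the small real representative of $\xi_i-c_i'$ on $G_i$, and $0$ elsewhere. The $t_i$ are independent and centered, and $|t_i|\le4\theta$.

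Put $A=\sum t_i$, and let $\mu\in[-\frac12,\frac12)$ represent $a+\sum c_i'$. Outside $B'$ we have $e\equiv\mu+A+N$, so $\langle\mu+A\rangle\le2\theta$. Thus $|\mathbb E\exp(2\pi\mathrm iA)|\ge1-C\theta$.

On the other hand, $\cos2\pi u\le1-8u^2$ for $|u|\le\frac12$. Applied to the difference of two independent copies of $t_i$, this gives $|\mathbb E\exp(2\pi\mathrm it_i)|^2\le1-16\operatorname{Var}t_i$. Multiplying over $i$ shows that $\operatorname{Var}A\le C\theta$.

Let $F=B'\cup\{|A|>1/8\}$. Use (6), independence, and Chebyshev's inequality for $A$ and $A-t_i$. They give
$$\mathbb P(F)\le C\theta,\qquad\mathbb P(F\mid\omega_i)\le C\theta\ \text{ on }G_i.\tag{7}$$
Since $F^c$ is nonempty, $|\mu|\le1/8+2\theta$. So outside $F$, the real variable $W=\mu+A+N$ satisfies $|W|<1/2$, and therefore $|W|=\langle e\rangle$.

**Step 2: $A$ is not concentrated on $F$.** Let $\psi(u)=\min\{u^2,|u|^s\}$, and define $\lambda>0$ by $\sum_i\mathbb E\psi(t_i/\lambda)=1$. If all $t_i$ vanish almost surely, put $\lambda=0$; then (8) and (9) below are immediate.

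Write $t_i=\lambda(u_i+v_i)$, where $u_i=(t_i/\lambda)\mathbf 1\{|t_i|\le\lambda\}$. Then $\sum\mathbb Eu_i^2+\sum\mathbb E|v_i|^s=1$. Also $|\sum\mathbb Eu_i|=|\sum\mathbb Ev_i|\le1$, so $\|\sum u_i\|_2\le\sqrt2$. Since $1/s-1/2\ge1/4$, Hölder's inequality gives $\|\mathbf 1_F\sum u_i\|_s\le C\theta^{1/4}$.

Let $\nu$ count the nonzero $v_i$. As $\sum\mathbb P(v_i\ne0)\le1$, we have $\mathbb E[\nu^2\mid\omega_i]\le5$. Moreover, $v_i$ vanishes outside $G_i$. By (7) and Cauchy–Schwarz,
$$\mathbb E\Big[\Big|\sum v_i\Big|^s;F\Big]\le\sum_i\mathbb E\big[|v_i|^s\,\mathbb E[\nu\mathbf 1_F\mid\omega_i]\big]\le C\theta^{1/2}.$$
Together,
$$\|A\mathbf 1_F\|_s\le C\theta^{1/4}\lambda.\tag{8}$$

**Step 3: a test function.** Put $\varphi_i=\lambda\psi(t_i/\lambda)/t_i$, with $\varphi_i=0$ where $t_i=0$. Both $\varphi_i^2$ and $|\varphi_i|^m$ are at most $\psi(t_i/\lambda)$. By (5), $\Psi=\sum(\varphi_i-\mathbb E\varphi_i)$ has $\|\Psi\|_m\le Cm$.

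The hypothesis on $N$ gives $\mathbb E[\Psi N]=0$. Hence $\mathbb E[\Psi W]=\sum\mathbb E[\varphi_it_i]=\lambda$. Also $\mathbb EW=\mu$. Thus
$$\lambda+|\mu|\le Cm\|W\|_s.\tag{9}$$
On $F\setminus B'$ we have $|N|\le\theta\le|A|$. So (7) and (8) yield
$$\|W\|_s\le\|\langle e\rangle\mathbf 1_{B^c}\|_s+\|N\mathbf 1_{B'}\|_s+C\theta^{1/4}(\lambda+|\mu|).$$
If $c_0$ is small enough, the last term is absorbed into the left side of (9). This leaves
$$\lambda+|\mu|\le Cm\left(\|\langle e\rangle\mathbf 1_{B^c}\|_s+\|N\|_2\,\mathbb P(B')^{1/s-1/2}\right).\tag{10}$$

**Step 4: the constants.** Take $c_i=c_i'-\mu/D$, so that $a+\sum c_i=0$. On $G_i$ we have $\langle\xi_i-c_i\rangle\le|t_i|+|\mu|/D$. By Hölder's inequality,
$$\sum\mathbb E|t_i|^s\le\lambda^s(D^{1-s/2}+1)\le2\sqrt D\,\lambda^s.$$
Now apply (10) and (6). ∎

### 3.4. Removing all the layers

For $j=J,\dots,0$ we construct symmetric flows $f_j(y,x)\in\mathbb R/\mathbb Z$, where $x$ is a level-$j$ site and $y\sim x$. Each $f_j(y,x)$ will be $\mathcal F_{j-1}(y)$-measurable, with
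$$\sum_{x\sim y}f_j(y,x)\equiv Q_{j-1}(y).\tag{11}$$
The *error* at $x$ is $e_j(x)=Q_j(x)+\sum_{y\sim x}f_j(y,x)$. We also construct a symmetric random set $E_j$ of level-$j$ sites where the error is not controlled, with $\{x\in E_j\}\in\mathcal F_j(x)$. Define
$$Z_j=\{x\notin E_j:\langle e_j(x)\rangle>\theta\text{ or }|N_j(x)|>\theta\},\qquad B_j=E_j\cup Z_j.$$

Start with $f_J=f$ and $E_J=\emptyset$. By (3), $e_J\equiv0$.

Given level $j\ge1$, say that $x$ *blocks* its neighbor $y$ if
$$\mathbb P(x\in B_j\mid\mathcal F_{j-2}(x))>\theta^3\quad\text{or}\quad\mathbb P(x\in B_j\mid\mathcal F_{j-1}(y))>\theta.\tag{12}$$
This event belongs to $\mathcal F_{j-1}(y)$. Let $E_{j-1}$ be the set of sites blocked by some neighbor.

If the first inequality in (12) holds at $x$, put $f_{j-1}(x,y)=Q_{j-2}(x)/D_j$. Otherwise, condition on $\mathcal F_{j-2}(x)$. By (Layers), Lemma 2 applies with
$$a=Q_{j-2}(x),\qquad\xi_y=f_j(y,x),\qquad N=N_j(x),\qquad B=\{x\in B_j\},$$
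and we put $f_{j-1}(x,y)=-c_y$. In both cases, symmetry, measurability and (11) are preserved. By (11) at level $j$,
$$e_{j-1}(y)=\sum_{x\sim y}\big(f_j(y,x)+f_{j-1}(x,y)\big).\tag{13}$$

For a level-$j$ site $x$, put
$$\alpha_j=w_j\mathbb E[\langle e_j(x)\rangle^s;x\notin E_j],\qquad\beta_j=w_j\mathbb P(x\in B_j),\qquad\zeta_j=w_j\mathbb P(x\in Z_j).$$

**Lemma 3.** *For $0\le j\le J$, both $\alpha_j$ and $\zeta_j$ are at most $m^{Cr}d^{(r-\lfloor j/2\rfloor)/2}\sigma^2$.*

*Proof.* Recall that $w_jD_j=d$ and $w_j\mathbb EN_j^2\le\sigma^2$. Markov's inequality gives
$$\zeta_j\le H(\alpha_j+\sigma^2),\qquad\beta_{j-1}\le HD_j\beta_j+\zeta_{j-1}.$$
By (13), convexity and symmetry,
$$\alpha_{j-1}\le D_{j-1}^{s-1}\,w_j\sum_{y\sim x}\mathbb E\big[\langle f_j(y,x)+f_{j-1}(x,y)\rangle^s;\ x\text{ does not block }y\big].$$
Apply Lemma 2, and then Hölder's inequality to the outer expectation. The right side is at most $H\sqrt{D_j}\,(\alpha_j+\sigma^s\beta_j^{1-s/2})$. Considering the cases $\beta_j\le\sigma^2$ and $\beta_j>\sigma^2$, we obtain
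$$\alpha_{j-1}\le H\sqrt{D_j}\,\big(\alpha_j+\sigma^2+\sigma\sqrt{\beta_j}\big).$$

Let $\Pi_j=\prod_{i=j+1}^JD_i$ and $K_j=(3H)^{J-j+1}$. Starting from $\alpha_J=0$ and $\beta_J\le H\sigma^2$, downward induction gives
$$\alpha_j+\sigma^2\le K_j\sqrt{\Pi_j}\,\sigma^2,\qquad\beta_j\le K_j^2\,\Pi_j\,\sigma^2.$$
Finally, $\Pi_j\le2^rd^{r-\lfloor j/2\rfloor}$. ∎

### 3.5. Tracing the uncontrolled sites

The recursion above bounds the density of $E_0$ only by about $d^r\sigma^2$. To reach $d^{r/2}\sigma^2$, we place a token on each node of $E_0$ and let it follow the blocking sites up through the levels. A token sees little during its early moves, so few tokens can gather at one site.

**Lemma 4.** *There are symmetric families $M_j(x)\ge0$ on the level-$j$ sites such that, for a node $o$,*
$$\mathbb P(o\in E_0)\le\sum_{j=1}^J\theta^{-3j}w_j\,\mathbb E[M_j(x);x\in Z_j],\qquad\|M_j(x)\|_m\le H^jd^{\lfloor j/2\rfloor/2}.$$

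*Proof.* Put $M_0=1$. A site $y\in E_{j-1}$ divides $M_{j-1}(y)$ equally among the neighbors that block it. Other sites send nothing. Let $\Phi_{j-1}(y,x)$ be the amount sent to $x$, and put
$$\Gamma_j(x)=\sum_{y\sim x}\Phi_{j-1}(y,x),\qquad M_j(x)=\Gamma_j(x)+\mathbb E[\Gamma_j(x)\mid\mathcal F_{j-2}(x)].$$
By induction, $\Phi_{j-1}(y,x)$ is $\mathcal F_{j-1}(y)$-measurable and $M_j(x)$ is $\mathcal F_j(x)$-measurable. Also $w_j\mathbb EM_j\le2^j$, and hence $\mathbb E\Phi_{j-1}(y,x)\le2^{j-1}/d$.

**The first inequality.** By (12),
$$\begin{aligned}\mathbb E[M_j(x);x\in B_j]&=\sum_{y\sim x}\mathbb E\Big[\Phi_{j-1}(y,x)\big(\mathbb P(x\in B_j\mid\mathcal F_{j-1}(y))+\mathbb P(x\in B_j\mid\mathcal F_{j-2}(x))\big)\Big]\\&\ge\theta^3\sum_{y\sim x}\mathbb E\Phi_{j-1}(y,x).\end{aligned}$$
By symmetry, this says
$$w_{j-1}\mathbb E[M_{j-1}(y);y\in E_{j-1}]\le\theta^{-3}w_j\,\mathbb E[M_j(x);x\in E_j\cup Z_j].$$
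Iterate and use $E_J=\emptyset$.

**Conditional expectations on a sphere.** Root the tree at $o$. List the sphere $\Sigma_\ell$ of radius $\ell$ in depth-first order as $x_1,x_2,\dots$. We claim that for every radius $k$ and all nonnegative $V_i$,
$$\Big\|\sum_i\mathbb E[V_i\mid\mathcal F_k(x_i)]\Big\|_m\le m^2\Big\|\sum_iV_i\Big\|_m.\tag{14}$$

For a node $u$, the $x_i$ within distance $k$ of $u$, if there are any, are all the descendants in $\Sigma_\ell$ of a single site. So their indices form an interval. Let $\mathcal A_i$ be generated by the labels whose interval starts at or before $i$. Let $\mathcal B_i$ be generated by those whose interval ends at or after $i$. By independence,
$$\mathbb E[\,\cdot\mid\mathcal F_k(x_i)]=\mathbb E\big[\mathbb E[\,\cdot\mid\mathcal B_i]\mid\mathcal A_i\big].$$
Both families are monotone in $i$. For a monotone family, Doob's maximal inequality in $L^s$ gives, by duality, $\|\sum\mathbb E[V_i\mid\mathcal A_i]\|_m\le m\|\sum V_i\|_m$. Two applications prove (14).

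**The second inequality.** For $0\le\ell\le j$ with $\ell\equiv j\pmod2$, put $g(j,\ell)=\|\sum_{x\in\Sigma_\ell}M_j(x)\|_m$. Set $g(\cdot,-1)=0$. We prove by induction on $j$ that
$$g(j,\ell)\le H^jd^{(j+\ell)/4}.\tag{15}$$
We have $g(0,0)=1$. Mass reaches $\Sigma_\ell$ from the two adjacent spheres. So (14) gives
$$g(j,\ell)\le2m^2\big(g(j-1,\ell-1)+\|I\|_m\big),\qquad I=\sum_{y\in\Sigma_{\ell+1}}\Phi_{j-1}(y,\mathrm{parent}(y)).$$
If $\ell\le j-2$, then $\|I\|_m\le g(j-1,\ell+1)$, and (15) follows.

If $\ell=j$, write $I=\sum_{u\in\Sigma_2}I_u$, where $I_u$ collects the $y$ in the subtree rooted at $u$. Such a $y$ is at distance $j-1$ from $u$, so it sees no label outside this subtree. The $d$ variables $I_u$ are therefore independent.

Each satisfies $\|I_u\|_m\le g(j-1,j-1)$, because it is at most the mass on the sphere of radius $j-1$ around the node $u$. Moreover, $|\Sigma_{j+1}|\le d^{\lfloor j/2\rfloor+1}$ gives $\mathbb EI\le2^jd^{j/2}$. By (5) and $d^{1/m}\le3$,
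$$\|I\|_m\le Cm\big(2^jd^{j/2}+3g(j-1,j-1)\big).$$
This proves (15), provided $H\ge Cm^3$.

For even $j$, take $\ell=0$. For odd $j$, a midpoint has two neighbors, so $\|M_j\|_m\le4\|M_{j-1}\|_m$. ∎

*Proof of Theorem 3b.* Assume $\kappa>0$, and put $z=d^{r/2}\sigma^2/\kappa^2$. For $k=\lfloor j/2\rfloor$ we have $d^{k/2}\le3^rd^{k/(2s)}$. Hölder's inequality and Lemmas 3 and 4 give
$$w_j\mathbb E[M_j(x);x\in Z_j]\le w_j^{1/m}\|M_j\|_m\,\zeta_j^{1/s}\le m^{Cr}\big(d^{k/2}d^{(r-k)/2}\sigma^2\big)^{1/s}.$$
Hence $\mathbb P(o\in E_0)\le m^{Cr}z^{1/s}$.

At level 0 the flows are deterministic. By symmetry they all equal one constant $c$, and (11) gives $2c\equiv0$. Since $e_0(o)=\bar p+dc+N_0(o)$, we always have $\langle e_0(o)\rangle+|N_0(o)|\ge\kappa$. Markov's inequality and Lemma 3 now give
$$1\le\mathbb P(o\in E_0)+(2/\kappa)^s\alpha_0+(2/\kappa)^2\sigma^2\le m^{Cr}(z^{1/s}+z).$$
So $z\ge m^{-Cr}$. It remains to note that $m\le(2\ln d)^2$. ∎

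### 3.6. Proof of Theorem 1

**Upper bound.** Apply Theorem 2 with $\Lambda=1$ and $n'\le n^{1/4}\le n/\sqrt R$. By (1) and Chebyshev's inequality, the failure probability is at most $300/(\varepsilon^2n\sqrt R)$. This is at most $1-P_0$ for the stated value of $\delta$, because $R\ge(d-1)^r$.

**Lower bound.** Take $p=1/4$. Let $\sigma_0^2$ be the larger of the two bounds in Theorem 3 for $\kappa=1/8$. Part a gives $\sigma_0\ge d^{-r}/64$. Put $\varepsilon=P_0\sigma_0/(16\sqrt n)$. By (1), it suffices to show that, for every algorithm and every value of the shared string,
$$\mathbb P(|S-n/4|<4\varepsilon n)\le P_0/2.\tag{16}$$

Joining nodes at distance at most $2r$ in $G$ gives a dependency graph for the $X_v$. Its neighborhoods have size at most $\Delta=d^{2r+1}$. If the $3r$-ball of $v$ is a tree, then $\mathbb EX_v=\bar p$ and $\sum_u\operatorname{Cov}(X_v,X_u)=\sigma^2$. Thus
$$|\mathbb ES-n\bar p|\le2Kn^{1/4},\qquad(n-n^{1/4})\sigma^2-n^{1/4}\Delta K^2\le\operatorname{Var}S\le n\Delta K^2.$$

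If $|\bar p-1/4|>1/8$, Chebyshev's inequality gives (16) for $n\ge n_0d^{Cr}$. Otherwise $\kappa\ge1/8$, so $\operatorname{Var}S\ge n\sigma_0^2/2$ for such $n$.

The Berry–Esseen theorem for dependency graphs [6, Theorem 2.7] bounds the Kolmogorov distance between the standardized $S$ and a standard normal variable by $C\Delta^{10}nK^3/(\operatorname{Var}S)^{3/2}$. The probability in (16) is therefore at most
$$\frac{8\varepsilon n}{\sigma_0\sqrt{\pi n}}+\frac{C\Delta^{10}K^3}{\sigma_0^3\sqrt n}.$$
The first term is below $0.3P_0$. The second is below $0.2P_0$ for $n\ge n_0d^{Cr}$. ∎

## 4. Tuning the algorithm

Assume (2), an $r$-tree-like overlay with $n\ge R$, and $\delta<L_0$. By Theorem 2 and (1), Algorithm 1 has correctness probability at least $P_0$ whenever
$$n\left(\frac\delta{L_0}\right)^2\sqrt{d(d-1)^{r-1}}\ \ge\ \frac{300\Lambda^2}{1-P_0}.$$
Solving for $n$ or $\delta$ gives sufficient values for the *Min $n$* and *Min $\delta$* scenarios of [2], now also for unequal loads that are known only locally. We have not optimized the constant.

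The number of rounds is a third quantity to tune. In the setting of Theorem 1, suppose the customer wants $\delta=L_0/(A\sqrt n)$ with $A\ge1$. Then
$$r=\left\lceil4\log_{d-1}\frac{18A}{\sqrt{1-P_0}}\right\rceil$$
rounds suffice. Every algorithm needs at least $(4-o(1))\log_d(cA)$ rounds as $d\to\infty$. For each fixed $d$, it needs at least $2\log_{d-1}(cA/d)$ rounds. Algorithm 1 is thus asymptotically optimal when $d$ and $\log_dA$ are large. For every fixed degree, it is asymptotically within a factor of two of optimal as $A\to\infty$.

## 5. Related work

The scaling model and the correctness probability come from [1, 2], where the decisions are independent. Queueing analyses of auto-scaling, such as [7], study delay and energy when a dispatcher coordinates the servers.

Feeding rounding errors back into later decisions is the idea of error diffusion [8], and it also appears in consensus over quantized channels [9]. Quantized consensus [10] and discrete load balancing [11] redistribute an integer total that is already given. Here the nodes have to produce the total.

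Removing communication one layer at a time is the round elimination method [12, 13]. The closest work to our lower bound is that of Khoury and Schild [14] and of Balliu, d'Amore and Olivetti [15], who control the multiplicative growth of the error. The latter prove that $\Omega(\log_d(1/\varepsilon))$ rounds are needed for error rate $\varepsilon$ on large graphs. Their result covers nontrivial locally checkable problems with finitely many labels whose valid configurations differ in at least two places, a property shared by exact conservation laws. Our constraint is global, the derived flows are continuous, and the law may fail slightly at every site. We also need the leading constant in the number of rounds, which is the purpose of Lemmas 2 and 4.

Reducing a count modulo 1 to show that small fluctuations conflict with symmetry is familiar from one-dimensional particle systems [16]. The scale $\lambda$ in Lemma 2 is in the spirit of Latała's moment estimates [17].

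Kane, Ostuni and Wu [18] prove locality lower bounds for sampling a uniform string of given weight. They constrain the whole output distribution and allow asymmetric algorithms, whereas we constrain only the weight. Byléhn [19] studies the number variance in balls of a regular tree. That quantity includes boundary fluctuations and differs from $\sigma^2$.

## 6. Conclusions

For one scaling cycle on a large tree-like regular overlay, each round of gossip improves the best possible accuracy by a factor of $d^{1/4+o(1)}$ as $d\to\infty$. A single correction of the DEPAS coins attains this rate. Larger messages, shared randomness and exact knowledge of the load do not improve it.

For a fixed degree, our bounds place the gain per round between $(d-1)^{1/4}$ and $(d-1)^{1/2}$, and the exact value remains open. The analysis also does not cover asynchronous cycles or overlays that change while a decision is being made.
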